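# Exact Convergence Criteria for Safeguarded Proximal-Point and Augmented Lagrangian Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a convex problem with a KKT point, the multipliers of the classical augmented Lagrangian method converge weakly. We determine when this remains true if the multiplier estimates are projected onto a fixed bounded, closed, convex set $B$ and the subproblems are solved exactly. Under the usual adaptive penalty rule, it remains true for all convex problems if and only if every nonzero vector strongly exposes $B$. For prescribed penalty parameters increasing to infinity, we give an exact joint condition on $B$ and the parameters. Balls always qualify, while boxes in dimension at least two never do. With an order interval, divergence occurs even for a strongly convex quadratic program in $\ell^2$. For finitely many equality and inequality constraints and the adaptive rule, we also find the smoothness that guarantees convergence with every safeguard: a concave modulus of continuity of the derivatives suffices if and only if it satisfies Dini's condition.

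## 1 Introduction

Let $X$ be a real Hilbert space. We are concerned with the problem

$$\min_{x\in X}\ f(x), \tag{1}$$

where $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Its solution set $S$ is assumed to be nonempty throughout, and $f_{\min}$ is the optimal value.

Kanzow and Steck [13] studied the iteration $x^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)$ with centers $u^k$ from a bounded set $B$. They identified it as the dual form of the safeguarded augmented Lagrangian method [1, 6], on which the solver ALGENCAN is built. For $\gamma_k\to\infty$, they showed that all weak limit points solve (1), and that $(x^k)$ converges strongly if $(u^k)$ does. In their example of divergence, the centers are made to alternate by hand. In the multiplier method, however, the usual center is the projection of the last iterate, so that

$$x^{k+1}=\operatorname{prox}_{\gamma_kf}\big(P_B(x^k)\big). \tag{2}$$

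Without the projection, the whole sequence converges weakly. This is Rockafellar's theorem on the convergence of the multipliers [15, 16]. We ask whether this theorem survives safeguarding. The classical proof applies if $B$ meets $S$. But $B$ is chosen before the multipliers are known, and in a function space a constant pointwise bound excludes every unbounded multiplier. The case of interest is therefore $B\cap S=\emptyset$.

For constant $\gamma_k$, the scheme (2) is the backward-backward method of [4], which in general solves only a regularized problem. De Marchi, Hoheisel and Mehlitz [10] develop this connection for safeguarded multiplier methods in finite dimensions. Their guarantees for a fixed safeguard are weaker than the classical ones, and they recover convergence to a multiplier by letting $B$ grow; see also [5]. One can also view (2) as a diagonal method for minimizing the distance to $B$ over $S$. Convergence results for such methods use a summability condition on $f$ and the parameters [2, 8].

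The closest geometric result is due to De Bernardi and Miglierina [9]. For two intersecting sets separated by a strongly exposing functional, they prove that alternating projections are stable under Attouch–Wets perturbations. They also obtain oscillation in the plane by tilting polygons back and forth. Both ideas reappear below, although our sets are disjoint and all perturbations must come from one convex function. We are not aware of earlier necessary conditions for the convergence of (2).

Our results, all for exactly solved subproblems, are as follows.

- Theorem 2.4 characterizes the sets $B$ for which (2) converges weakly for every $f$. It covers the usual adaptive penalty rule and each prescribed nondecreasing sequence $\gamma_k\to\infty$. In $\mathbb R^m$, these sets are the singletons and the strictly convex bodies. In infinite dimensions, the answer also depends on the growth of $(\gamma_k)$, and we determine this dependence exactly.
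- Theorem 4.2 treats convex programs with a KKT point and finitely many constraints whose derivatives have a concave modulus of continuity $\omega$. Under the adaptive rule, the multipliers converge for all such programs and all safeguards if and only if $\int_0^1\omega(t)\,dt/t<\infty$. Thus $C^2$ data suffice, with no constraint qualification or second-order condition. On the other hand, $C^1$ data do not suffice, even under Slater's condition.
- With infinitely many constraints, no degree of smoothness suffices. Example 4.4 is a strongly convex quadratic program whose safeguarded multipliers do not converge weakly.

Section 2 states the method and the characterization and proves its sufficiency part. Section 3 constructs the counterexamples that give necessity. The augmented Lagrangian method is treated in Section 4, and Section 5 contains some closing comments.

**Notation:** For a nonempty closed convex set $C$, we write $P_C$ for the projection and $d_C$ for the distance function. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $[t]_+=\max\{t,0\}$. Standard facts on projections and proximal mappings can be found in [3]. We use Opial's lemma in the following form: if $\|x^k-z\|$ converges for every $z$ in a nonempty set $Z$, and all weak limit points of $(x^k)$ lie in $Z$, then $(x^k)$ converges weakly.

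## 2 The Safeguarded Proximal-Point Method

From now on, $B\subseteq X$ is nonempty, bounded, closed and convex.

**Algorithm 2.1.** *(Safeguarded Proximal-Point Method)*

*(S.0) Choose $x^1\in X$ and set $k:=1$.*

*(S.1) Set $u^k:=P_B(x^k)$.*

*(S.2) Compute*
$$x^{k+1}:=\operatorname{prox}_{\gamma_kf}(u^k)=\operatorname*{argmin}_{x\in X}\Big\{f(x)+\frac1{2\gamma_k}\|x-u^k\|^2\Big\},\qquad \rho_k:=\|x^{k+1}-u^k\|.$$

*(S.3) Determine $\gamma_{k+1}$, increase $k$ by one, and return to (S.1).*

The parameters follow one of two *policies*.

- **(P1)** A nondecreasing sequence of positive numbers $\gamma_k\to\infty$ is prescribed.
- **(P2)** Numbers $\gamma_1>0$, $\tau\in(0,1)$ and $\beta>1$ are prescribed. We set $\gamma_{k+1}=\gamma_k$ if $k=1$ or $\rho_k/\gamma_k\le\tau\rho_{k-1}/\gamma_{k-1}$, and $\gamma_{k+1}=\beta\gamma_k$ otherwise.

In the multiplier method, $\rho_k/\gamma_k$ is the usual measure of infeasibility and complementarity, so (P2) is the standard penalty rule, cf. [6, 14]. The *reference values* of a policy are $\hat\gamma_i=\gamma_i$ under (P1) and $\hat\gamma_i=\gamma_1\beta^{i-1}$ under (P2).

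Since $B$ is weakly compact, the gap $\delta:=\min_{u\in B}d_S(u)$ is attained. Hence the set
$$S_B:=\{x\in S: d_B(x)=\delta\}$$
of solutions nearest to $B$ is nonempty, and $\delta>0$ if and only if $B\cap S=\emptyset$. The following lemma collects the basic estimates. Part (a) is the standard inequality for a proximal-gradient step on $\gamma_kf+\frac12d_B^2$, and part (b) is essentially contained in [13].

**Lemma 2.2.** *Let $(x^k)$ be generated by Algorithm 2.1 under (P1) or (P2).*

*(a) For all $k$ and all $z\in\operatorname{dom}f$,*
$$2\gamma_k\big(f(x^{k+1})-f(z)\big)+\rho_k^2+\|x^{k+1}-z\|^2\le\|x^k-z\|^2+d_B(z)^2. \tag{3}$$

*(b) For $z\in S$, both $\rho_k$ and $\|x^{k+1}-z\|$ are at most $\|u^k-z\|$. In particular, $(\rho_k)$ and $(x^k)$ are bounded. Moreover,*
$$\gamma_k\big(f(x^{k+1})-f_{\min}\big)\le\rho_k\,d_S(x^{k+1}). \tag{4}$$

*(c) If $\delta=0$, then $(x^k)$ converges weakly to a point of $B\cap S$.*

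*(d) If $\delta>0$, then $\gamma_k\to\infty$ and $\liminf\rho_k=\delta$. At least one weak limit point of $(x^k)$ lies in $S_B$, and all of them do if $\rho_k\to\delta$. Under (P2), the sequence $(\gamma_k)$ takes every reference value, and the number of repetitions is bounded.*

*Proof.* Since $(u^k-x^{k+1})/\gamma_k\in\partial f(x^{k+1})$, we have
$$2\gamma_k\big(f(x^{k+1})-f(z)\big)\le2\langle u^k-x^{k+1},x^{k+1}-z\rangle=\|u^k-z\|^2-\rho_k^2-\|x^{k+1}-z\|^2 .$$
This gives (b), where we take $z=P_S(x^{k+1})$ for (4). With $b=P_B(z)$, the inequality $\langle x^k-u^k,u^k-b\rangle\ge0$ yields
$$\|x^k-z\|^2\ge\|u^k-z\|^2+\|x^k-u^k\|^2+2\langle x^k-u^k,b-z\rangle\ge\|u^k-z\|^2-d_B(z)^2,$$
and (a) follows.

For (c), apply (3) with $z\in B\cap S$. Then $\|x^k-z\|$ is nonincreasing, $\rho_k\to0$ and $f(x^k)\to f_{\min}$. All weak limit points therefore lie in $B\cap S$, and Opial's lemma applies.

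For (d), note that $(\gamma_k)$ can be bounded only under (P2), and then $\rho_k\to0$. Thus $\rho_k/\gamma_k\to0$ in every case, and (4) shows that all weak limit points lie in $S$. If $x^{k+1}\rightharpoonup x$ along a subsequence, then $d_B(x^{k+1})\le\rho_k$ implies
$$\delta\le d_B(x)\le\liminf\rho_k\quad\text{along that subsequence}.$$
Hence $\liminf\rho_k\ge\delta>0$, which forces $\gamma_k\to\infty$. Summing (3) with $z\in S_B$ gives $\liminf\rho_k\le\delta$. The last display now proves the claims about limit points. Finally, under (P2),
$$\gamma_k=\gamma_{k+1}=\dots=\gamma_{k+l+1}\quad\Longrightarrow\quad\rho_{k+l}\le\tau^l\rho_k. \tag{5}$$
Since $(\rho_k)$ is bounded and has a positive lower limit, this bounds the number of repetitions. □

The characterization involves two properties of $B$ and one property of the parameters.

**Definition 2.3.** The set $B$ is *rotund* if, for every $v\ne0$, the functional $\langle v,\cdot\rangle$ has only one maximizer over $B$. It is *strongly rotund* if, for every $v\neq0$, every maximizing sequence in $B$ converges strongly, that is, $v$ strongly exposes $B$. A prescribed sequence $(\gamma_k)$ is *slow* if
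$$\sup_{N\ge1}\ \liminf_{n\to\infty}W_N(n)=\infty,\qquad\text{where}\quad W_N(n):=\frac{\gamma_{n-N+1}+\dots+\gamma_n}{\gamma_n}.$$

The two kinds of rotundity coincide for compact sets. A sequence with $\gamma_{k+1}/\gamma_k\to1$ is slow, whereas a geometric sequence is not. We can now state the main result.

**Theorem 2.4.** *Fix $B$ and a policy of type (P1) or (P2).*

*(a) Algorithm 2.1 converges weakly for every $f$ with $S\neq\emptyset$ and every $x^1$ if and only if one of the following holds:*

- *$B$ is strongly rotund;*
- *$B$ is rotund, and the policy is (P1) with a slow sequence.*

*In these cases, the limit belongs to $S_B$.*

*(b) Algorithm 2.1 converges strongly for every $f$ with $S\ne\emptyset$ and $S\cap B=\emptyset$ and every $x^1$ if and only if $B$ is strongly rotund.*

*If the condition in (a) or (b) fails, there is a Lipschitz continuous convex function $f$ for which the corresponding convergence fails from every starting point.*

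*Proof of sufficiency.* By Lemma 2.2(c), we may assume that $\delta>0$. Choose $x^*\in S_B$, and put $p=P_B(x^*)$ and $v=(x^*-p)/\delta$. Then $x^*=P_S(p)$, and therefore
$$\langle v,u-p\rangle\le0\quad(u\in B),\qquad\langle v,x-x^*\rangle\ge0\quad(x\in S). \tag{6}$$

Suppose first that $B$ is strongly rotund. Tikhonov regularization converges strongly [13, Thm. 2.5], that is, $\operatorname{prox}_{\gamma_kf}(p)\to P_S(p)=x^*$. Since proximal mappings are nonexpansive,
$$\|x^{k+1}-x^*\|\le\|u^k-p\|+o(1). \tag{7}$$
Let $w^k=x^{k+1}-u^{k+1}$. The firm nonexpansiveness of $P_B$ gives
$$\|u^{k+1}-p\|^2+\|w^k-\delta v\|^2\le\|x^{k+1}-x^*\|^2\le\|u^k-p\|^2+o(1).$$
Since $\langle w^k,p-u^{k+1}\rangle\le0$, we also have
$$\delta\langle v,p-u^{k+1}\rangle\le\|w^k-\delta v\|\operatorname{diam}B .$$
Let $\varepsilon>0$. Every maximizing sequence for $\langle v,\cdot\rangle$ converges to $p$. Hence there is a $c>0$ such that $\|u^{k+1}-p\|>\varepsilon$ implies $\|w^k-\delta v\|^2\ge2c$. For all large $k$, it follows that
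$$\|u^{k+1}-p\|^2\le\max\{\varepsilon^2,\ \|u^k-p\|^2-c\}.$$
Thus $\|u^k-p\|\le\varepsilon$ eventually. This proves $u^k\to p$, and (7) yields $x^k\to x^*$.

Now let $B$ be rotund and $(\gamma_k)$ slow. If $x\in S$ and $u\in B$ satisfy $\|x-u\|=\delta$, then (6) forces $x-u=\delta v$ and $\langle v,u-p\rangle=0$. Hence $u=p$, and so $S_B=\{x^*\}$. By Lemma 2.2(d), it suffices to show that $\limsup\rho_k\le\delta$.

Assume without loss of generality that $f_{\min}=0$. Fix $N$ and put
$$E_k=2\gamma_kf(x^{k+1})+\big(\rho_k^2-\delta^2+1/N\big).$$
Both summands are nonnegative for large $k$. The point $x^{k+2}$ minimizes $2\gamma_{k+1}f+\|\cdot-u^{k+1}\|^2$, and $\|x^{k+1}-u^{k+1}\|\le\rho_k$. Comparing with $x^{k+1}$, we obtain for large $k$
$$E_{k+1}\le2\gamma_{k+1}f(x^{k+1})+\big(\rho_k^2-\delta^2+1/N\big)\le\frac{\gamma_{k+1}}{\gamma_k}E_k .$$
Let $M=\sup_k\|x^k-x^*\|^2$. Summing (3) with $z=x^*$ over $N$ consecutive indices gives, for large $n$,
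$$W_N(n)\,E_n\le\sum_{k=n-N+1}^nE_k\le M+1 .$$
Therefore $\limsup\rho_n^2\le\delta^2+(M+1)/\liminf_nW_N(n)$. As $N$ is arbitrary and $(\gamma_k)$ is slow, the claim follows. □

Necessity is proved in Section 3. For a general safeguard, we will use the following criterion. It is a variant of the summability arguments in [2, 8].

**Proposition 2.5.** *If $\sum_kd_S(x^k)<\infty$, then $(x^k)$ converges weakly to a point of $S_B$.*

*Proof.* We may assume that $\delta>0$. From $\rho_k\ge\delta-d_S(x^{k+1})$, we get $\sigma_k:=\rho_k^2-\delta^2+2\delta d_S(x^{k+1})\ge0$. For $z\in S_B$, inequality (3) implies
$$\|x^{k+1}-z\|^2+\sigma_k\le\|x^k-z\|^2+2\delta d_S(x^{k+1}).$$
Hence $\|x^k-z\|$ converges and $\sigma_k\to0$, so that $\rho_k\to\delta$. Lemma 2.2(d) and Opial's lemma complete the proof. □

## 3 Examples and Counterexamples

All counterexamples needed for Theorem 2.4 come from one construction. We place the solution set at distance one from $B$ and approach it through a sequence of very flat cones. The weights of these cones decrease so quickly that each of them controls the iteration for many steps and draws it to its vertex.

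We first describe how to reserve these steps. Given $N\in\mathbb N$ and $t>0$, call a number $\Gamma$ *$(N,t)$-admissible* if every run with $\delta>0$, whatever $f$ and $x^1$ are, has an index $n>N$ with
$$t\le\gamma_{n-N+1}\le\gamma_n=\Gamma. \tag{8}$$
Under (P1), we can take any sufficiently large $n$ and $\Gamma=\gamma_n$. Under (P2), every reference value $\Gamma\ge\beta^N\max\{t,\gamma_1\}$ is admissible by Lemma 2.2(d).

Let $v$ be a unit vector, and let $\Pi$ be the orthogonal projection onto $v^\perp$. After a translation, $0\in B$ and $\langle v,u\rangle\le0$ on $B$. Choose $D\ge1$ with $\|u\|\le D$ on $B$. For a number $\eta_0\in(0,1]$ and $j\ge1$, put
$$R=2D+2,\qquad\eta_j=2^{-j}\eta_0,\qquad\theta_j=\frac{\eta_j}{4D},\qquad\alpha_j=\frac{\theta_j}{2R},$$
and choose $N_j\in\mathbb N$ with $(1+\alpha_j)^{-N_j}R^2\le\eta_j$. Let $b^j\in B$ satisfy
$$\langle v,b^j\rangle\ge-\eta_j/N_j, \tag{9}$$
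and define
$$z^j=\Pi b^j+(1-\eta_j)v,\qquad\varphi_j(x)=\big[\theta_j\|\Pi(x-z^j)\|-\langle v,x-z^j\rangle\big]_+ .$$
Each $\varphi_j$ is nonnegative, convex, 2-Lipschitz, nonincreasing in the direction $v$, and zero at the point $v$. Since $\theta_i\|\Pi(z^j-z^i)\|\le\eta_i/2$, we have $\varphi_i(z^j)=0$ for $i\le j$ and $\varphi_i(z^j)\le1$ for $i>j$.

Let $\psi_j$ be further functions that are nonnegative, convex, 2-Lipschitz, nonincreasing in the direction $v$, and zero at $v$. We require
$$\psi_i(z^j)=0\quad(i<j),\qquad\psi_i(z^j)\le2\quad(i\ge j). \tag{10}$$
The choice $\psi_j=0$ is allowed. Starting from $t_1=1$, choose an $(N_j,t_j)$-admissible number $\Gamma_j$ and put $t_{j+1}=N_j\Gamma_j/\eta_j$. Then $t_{j+1}\ge2\Gamma_j\geq 2t_j$, so
$$f=(D+2)\sum_{j=1}^\infty\Big(\frac{\varphi_j}{t_j}+\frac{\psi_j}{\Gamma_j}\Big) \tag{11}$$
is a Lipschitz continuous convex function with $f\ge0=f(v)$. As $\varphi_j(x)=0$ implies $\langle v,x\rangle\ge1-\eta_j$, we have $\langle v,x\rangle\ge1$ on $S$. Hence $\delta=1$, and $\langle v,x\rangle=1$ on $S_B$.

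**Lemma 3.1.** *Apply Algorithm 2.1 to (11) with any starting point. Let $n_j>N_j$ satisfy (8) for $N_j,t_j,\Gamma_j$. Then $1/2\le\rho_k\le D+1$ whenever $\gamma_k\ge1$, and*
$$\|x^{n_j+1}-z^j\|^2\le(12D+28)\eta_j+2(D+2)\,W_{N_j}(n_j)\,\psi_j(z^j). \tag{12}$$

*Proof.* Lemma 2.2(b) with $z=v$ gives $\rho_k\le D+1$ and $\|x^{k+1}-v\|\le D+1$. In particular, $\|x^{k+1}-z^j\|\le R$ for all $k\ge1$.

Let $\gamma_k\ge t_j$. We claim that $\varphi_j(x^{k+1})=0$. Otherwise, replace $x^{k+1}$ by $x^{k+1}+sv$ with a small $s>0$. This lowers $\gamma_kf$ by at least $(D+2)s$ and raises $\frac12\|\cdot-u^k\|^2$ by at most $(D+1)s+s^2/2$, contradicting (S.2).

Write $a_k=\|x^k-z^j\|^2$. Since $\varphi_j(x^{k+1})=0$ and $\theta_j\le1$,
$$\langle v,x^{k+1}-z^j\rangle\ge\frac{\theta_j}2\|x^{k+1}-z^j\|\ge\alpha_ja_{k+1}.$$
Together with $\langle v,u^k\rangle\le0$, this gives $\rho_k\ge1-\eta_j+\alpha_ja_{k+1}$. The case $j=1$ proves the lower bound on $\rho_k$. Using $\eta_j\le1/2$ and (9), we further obtain
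$$\rho_k^2\ge(1-\eta_j)^2+\alpha_ja_{k+1},\qquad d_B(z^j)^2\le\|z^j-b^j\|^2\le(1-\eta_j)^2+3\eta_j/N_j .$$
Inequality (3) with $z=z^j$ therefore yields
$$(1+\alpha_j)a_{k+1}\le a_k+3\eta_j/N_j+2\gamma_kf(z^j).$$
We apply this for $k=n_j-N_j+1,\dots,n_j$ and find
$$a_{n_j+1}\le4\eta_j+2\Gamma_jW_{N_j}(n_j)f(z^j).$$
Finally,
$$\frac{f(z^j)}{D+2}\le\frac{\psi_j(z^j)}{\Gamma_j}+\sum_{i>j}\frac3{t_i}\le\frac{\psi_j(z^j)}{\Gamma_j}+\frac{6\eta_j}{N_j\Gamma_j}.$$
Since $W_{N_j}(n_j)\le N_j$, this proves (12). □

*Proof of necessity in Theorem 2.4.* Note that $n_j\to\infty$ because $\Gamma_j\to\infty$. If $\psi_j=0$ for all $j$, then (9) and (12) show that
$$x^{n_j+1}-b^j\to v. \tag{13}$$

*Case 1: $B$ is not rotund.* We can choose $v$ and the origin so that $0$ and some $b\ne0$ both maximize $\langle v,\cdot\rangle$ over $B$. Let $b^j$ alternate between $0$ and $b$, and take $\psi_j=0$. By (13), both $v$ and $b+v$ are strong limit points. Hence the convergence statements in (a) and (b) fail under every policy.

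*Case 2: $B$ is rotund but not strongly rotund.* For a suitable $v$, some maximizing sequence does not converge strongly to the unique maximizer, which we take to be $0$. It converges weakly to $0$, since its weak limit points are maximizers. Hence there is an $r\in(0,D]$ with the following property: for any $\eta_0$, we can select a subsequence $(b^j)$ that satisfies (9) and
$$b^j\rightharpoonup0,\qquad\|\Pi b^j\|\ge r,\qquad\langle e^i,b^j\rangle\le r/8\quad(i<j),\qquad\text{where } e^i=\frac{\Pi b^i}{\|\Pi b^i\|}.$$
With $\psi_j=0$, relation (13) shows that $(x^{n_j+1})$ converges weakly but not strongly. This finishes the proof of (b).

It remains to disprove weak convergence in Case 2 when the policy is (P2), or (P1) with a sequence that is not slow. In both situations we can arrange
$$W_{N_j}(n_j)\le C\quad\text{for all }j, \tag{14}$$
with a constant $C$ that depends only on $D$ and the policy.

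- Under (P1), take $C=1+\sup_N\liminf_nW_N(n)$. Choose each $n_j$ large and subject to (14), and put $\Gamma_j=\gamma_{n_j}$.
- Under (P2), choose $l$ with $\tau^l(D+1)<1/2$. By Lemma 3.1 and (5), each reference value that is at least $1$ occurs at most $l+1$ times. So (14) holds with $C=(l+1)\beta/(\beta-1)$, for every function of the form (11).

Now fix $\kappa\in(0,1/D]$ with $2CD(D+2)\kappa<r^2/4$. Put $\eta_0=\kappa r/8$, select $(b^j)$ as above, and define
$$\psi_j(x)=\big[\kappa\big(\langle e^j,x\rangle-r/4\big)+1-\langle v,x\rangle\big]_+ .$$
These functions have the required properties. In particular, $\psi_i(z^j)\le[\eta_j-\kappa r/8]_+=0$ for $i<j$, and $\psi_i(z^j)\le\kappa D+\eta_j\le2$ for all $i,j$. By (12), (14) and the choice of $\kappa$, we have $\|x^{n_j+1}-z^j\|\le r/2$ for large $j$. Consequently,
$$\langle e^j,x^{n_j+1}\rangle\ge r/2 .$$
Since $\gamma_{n_j}=\Gamma_j$, the displacement argument in the proof of Lemma 3.1 also applies to $\psi_j$ and gives $\psi_j(x^{n_j+1})=0$. Hence
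$$\langle v,x^{n_j+1}\rangle\ge1+\kappa r/4\quad\text{for all large }j.$$
By Lemma 2.2(d), however, $(x^k)$ has a weak limit point $x\in S_B$, and this point satisfies $\langle v,x\rangle=1$. Thus $(x^k)$ does not converge weakly. □

We next apply the theorem to some concrete sets.

**Example 3.2.** Singletons and closed balls are strongly rotund. If $B$ is a ball centered at the origin and $B\cap S=\emptyset$, the iterates converge strongly to the solution of minimal norm, as they do in Tikhonov's method.

A box with nonempty interior in $\mathbb R^m$, $m\ge2$, is not rotund. Neither is the order interval $\{u\in L^2(0,1):0\le u\le M\}$ with $M>0$, as one sees by taking for $v$ the characteristic function of $(0,1/2)$. For these safeguards, no policy of type (P1) or (P2) guarantees weak convergence. ◊

**Example 3.3.** The second alternative in Theorem 2.4(a) is not vacuous. Let
$$B=\Big\{x\in\ell^2:\ \|x\|^2\le4,\ \ \sum_{i\ge1}x_i^2/i\le1\Big\}.$$
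Both constraint functions are continuous and strictly convex. The midpoint of two distinct points of $B$ is therefore an interior point, so $B$ is rotund. With the standard unit vectors $\mathbf e_j$, the points $\sqrt{1-1/j}\,\mathbf e_1+\mathbf e_j$, $j\ge2$, form a maximizing sequence for $\langle\mathbf e_1,\cdot\rangle$ that has no strong limit. Hence $B$ is not strongly rotund.

For this safeguard, the choices $\gamma_k=k$ and $\gamma_k=\exp\sqrt k$ give weak convergence for every $f$. The choice $\gamma_k=2^k$ and the rule (P2) do not. ◊

## 4 The Augmented Lagrangian Method

Let $Y$ be a second Hilbert space, and consider
$$\min_{y\in Y}\ F(y)\quad\text{s.t.}\quad g(y)\in K. \tag{15}$$
Here $F$ is proper, lower semicontinuous and convex, and $K\subseteq X$ is a nonempty closed convex cone with polar $K^\circ$. The map $g:Y\to X$ is $C^1$, and $\langle\lambda,g(\cdot)\rangle$ is convex for every $\lambda\in K^\circ$. Let $L(y,\lambda)=F(y)+\langle\lambda,g(y)\rangle$. We assume that there is a KKT point $(y^*,\lambda^*)$, that is,
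$$g(y^*)\in K,\qquad\lambda^*\in K^\circ,\qquad\langle\lambda^*,g(y^*)\rangle=0,\qquad0\in\partial_yL(y^*,\lambda^*).$$
The safeguarded augmented Lagrangian method sets $u^k=P_B(\lambda^k)$ and computes
$$y^{k+1}\in\operatorname*{argmin}_{y\in Y}\Big\{F(y)+\frac1{2\gamma_k}\big\|P_{K^\circ}\big(u^k+\gamma_kg(y)\big)\big\|^2\Big\},\qquad\lambda^{k+1}=P_{K^\circ}\big(u^k+\gamma_kg(y^{k+1})\big). \tag{16}$$
Our convergence statements refer to runs in which these minimizers exist. They exist in all of our counterexamples.

Define $f(\lambda)=-\inf_yL(y,\lambda)$ on $K^\circ$, and $f=+\infty$ elsewhere. By convex duality, $f_{\min}=-F(y^*)$, and $S$ is the set of Lagrange multipliers at $y^*$. According to [13, Thm. 4.1], the iteration (16) satisfies $\lambda^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)$. Thus $(\lambda^k)$ is a run of Algorithm 2.1.

**Corollary 4.1.** *Fix $X$, $B$ and a policy. The multipliers generated by (16) converge weakly for all problems (15) with a KKT point and all starting points if and only if the condition in Theorem 2.4(a) holds. The limit is then a Lagrange multiplier at minimal distance from $B$.*

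*Proof.* Sufficiency follows from the preceding discussion. For necessity, it is enough to realize any $f$ with $S\ne\emptyset$ as a dual objective. Take $Y=X$, $g(y)=-y$, $K=\{0\}$, and let $F$ be the Fenchel conjugate $f^*$. The dual objective is $f^{**}=f$, the pairs $(0,\lambda)$ with $\lambda\in S$ are KKT points, and the subproblems are strongly convex. □

The programs in this proof need not be smooth, so we ask next how much smoothness restores convergence for a box. A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is subadditive and satisfies $\omega(ct)\le\max\{1,c\}\omega(t)$. A differentiable map $h$ is of class $C^{1,\omega}$ if, on each bounded set, $\|h'(y)-h'(\tilde y)\|\le c\,\omega(\|y-\tilde y\|)$ for some constant $c$.

The decisive condition is
$$\sum_{i=1}^\infty\omega(1/\hat\gamma_i)<\infty. \tag{17}$$
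Under (P2), the integral test shows that (17) is equivalent to Dini's condition $\int_0^1\omega(t)\,dt/t<\infty$.

**Theorem 4.2.** *Fix a modulus $\omega$ and a policy of type (P1) or (P2).*

*(a) Suppose that (17) holds. Let $X=\mathbb R^m$, let $K$ be polyhedral, let $F$ and $g$ be of class $C^{1,\omega}$, and let (15) have a KKT point. Then, for every safeguard $B$, the sequence $(\lambda^k)$ converges to a Lagrange multiplier at minimal distance from $B$.*

*(b) Suppose that (17) fails. Then there is a program in two variables, with a linear objective and three convex inequality constraints of class $C^{1,\omega}$, for which $(\lambda^k)$ diverges from every starting point when $B=[0,1]^3$. This program has a unique solution and satisfies Slater's condition.*

*Proof.* (a) By Lemma 2.2(c), we may assume that $\delta>0$. Lemma 2.2(d) and (17) then give $\sum_k\omega(1/\gamma_k)<\infty$. Put
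$$\operatorname{res}(\lambda)=|\langle\lambda,g(y^*)\rangle|+\|\nabla_yL(y^*,\lambda)\|,$$
so that $S=\{\lambda\in K^\circ:\operatorname{res}(\lambda)=0\}$. This describes $S$ by finitely many linear equations and inequalities. Hoffman's error bound [12] therefore provides a $c_1>0$ with $\operatorname{res}\ge c_1d_S$ on $K^\circ$.

For $t\in(0,1]$, evaluate $L(\cdot,\lambda)$ after a step of length $t$ from $y^*$ in the direction of steepest descent, or at $y^*$ if the gradient vanishes. Since $\langle\lambda,g(y^*)\rangle\le0$ on $K^\circ$, we obtain
$$f(\lambda)-f_{\min}\ge t\big(\operatorname{res}(\lambda)-c_2\omega(t)\big). \tag{18}$$
The constant $c_2$ is uniform for $\lambda$ in a bounded subset of $K^\circ$. Let $\bar\rho=\sup_k\rho_k$. For large $k$, we may take $\lambda=\lambda^{k+1}$ and $t=2\bar\rho/(c_1\gamma_k)$. By (4), the left-hand side of (18) is then at most $\frac12c_1t\,d_S(\lambda^{k+1})$. Hence
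$$d_S(\lambda^{k+1})\le\frac{2c_2}{c_1}\,\omega(t)=\mathcal O\big(\omega(1/\gamma_k)\big),$$
and Proposition 2.5 applies.

(b) Since the series in (17) diverges, we can successively choose $t_j\le\Gamma_j<t_{j+1}$, with $t_j\to\infty$, such that
$$\sum_{i:\ t_j\le\hat\gamma_i\le\Gamma_j}\omega(1/\hat\gamma_i)\ge64. \tag{19}$$
Taking each $t_{j+1}$ large enough, we can also ensure that the intervals
$$I_j=\big[\ln\omega\big(1/(8\Gamma_j)\big),\ \ln\omega(1/t_j)\big]$$
have mutual distances at least $2$. Let $\chi:\mathbb R\to[-1,1]$ be 1-Lipschitz with $\chi=(-1)^j$ on $I_j$. Put $\zeta(0)=0$ and $\zeta(w)=w\big(1-\frac12\chi(\ln w)\big)$ for $w>0$. Then $0\le\zeta'\le2$ almost everywhere, so $\zeta$ is nondecreasing and 2-Lipschitz. The functions
$$h_1(s)=\int_0^{[s]_+}\omega(t)\,dt,\qquad h_2(s)=\int_0^{[s]_+}\zeta(\omega(t))\,dt$$
are therefore convex, nonnegative and of class $C^{1,\omega}$. Consider the program
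$$\min\ -y_1-2y_2\quad\text{s.t.}\quad y_1+h_1(y_2)\le0,\quad y_1+h_2(y_2)\le0,\quad y_2\le0 .$$
The point $(-1,-1)$ is strictly feasible, the unique solution is the origin, and
$$S=\{\lambda\ge0:\ \lambda_1+\lambda_2=1,\ \lambda_3=2\}.$$
In particular, $\delta=1$ and $\gamma_k\to\infty$. The objective in (16) is bounded below by the coercive function $-y_1-2y_2+\frac{\gamma_k}2([y_1]_+^2+[y_2]_+^2)$, so it has a minimizer. With $s_k=y_2^{k+1}$, the optimality conditions read
$$\lambda_1^{k+1}+\lambda_2^{k+1}=1,\qquad\lambda_1^{k+1}h_1'(s_k)+\lambda_2^{k+1}h_2'(s_k)+\lambda_3^{k+1}=2 .$$
If $s_k\le0$, they would give $2=\lambda_3^{k+1}\le u_3^k\le1$. Hence $s_k>0$ and $u_3^k+\gamma_ks_k=\lambda_3^{k+1}\le2$. It follows that $s_k\to0$ and $\lambda_3^k\to2$. For large $k$, we thus have $u_3^k=1$ and
$$1/2\le\gamma_ks_k\le1. \tag{20}$$

For $k\ge2$, the first two multipliers lie in $[0,1]$ and are not changed by $P_B$. Their difference $a_k=\lambda_1^k-\lambda_2^k$ satisfies
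$$a_{k+1}=P_{[-1,1]}(a_k+\Delta_k),\qquad\Delta_k=\gamma_k\big(h_1(s_k)-h_2(s_k)\big). \tag{21}$$
Indeed, if both new multipliers are positive, then $a_{k+1}=a_k+\Delta_k$. If the second one vanishes, then $a_{k+1}=1\le a_k+\Delta_k$, and the remaining case is symmetric.

Let $j$ be large and $t_j\le\gamma_k\le\Gamma_j$. By (20), we have $\chi(\ln\omega(t))=(-1)^j$ for $t\in[s_k/4,s_k]$. The convexity of $h_1$ and the concavity of $\omega$ now give
$$(-1)^j\Delta_k\ge\frac{\gamma_k}2\big(h_1(s_k)-2h_1(s_k/4)\big)\ge\frac{\gamma_k}4h_1(s_k)\ge\frac{\gamma_ks_k}8\,\omega(s_k)\ge\frac{\omega(1/\gamma_k)}{32}.$$
These indices $k$ are consecutive. By (19) and Lemma 2.2(d), the numbers $(-1)^j\Delta_k$ add up to at least $2$ over them. According to (21), the difference of the two multipliers equals $(-1)^j$ at the end of the block. Hence both $(1,0,2)$ and $(0,1,2)$ are limit points of $(\lambda^k)$. □

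Under the standard rule, Hölder continuous derivatives therefore guarantee convergence, whereas a modulus equal to $1/\ln(1/t)$ near zero does not. For prescribed parameters and Lipschitz continuous derivatives, the exact requirement is $\sum_k1/\gamma_k<\infty$.

**Remark 4.3.** Under (P2) and for $\omega(t)=t^\alpha$ with $\alpha\in(0,1]$, part (a) also holds for semialgebraic cones, such as the semidefinite and second-order cones. To see this, intersect $K^\circ$ with a closed ball containing the iterates. On this compact set, $\operatorname{res}$ and $d_S$ are continuous semialgebraic functions with the same zeros. Łojasiewicz's inequality [7, Cor. 2.6.7] gives $\operatorname{res}\ge c\,d_S^\nu$ there, for some $c,\nu>0$. Taking $t=\gamma_k^{-1/2}$ in (18) and using (4), we get $d_S(\lambda^{k+1})=\mathcal O(\gamma_k^{-\alpha/(2\nu)})$ when $\delta>0$. This is summable by Lemma 2.2(d).

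Our last example shows that part (a) has no analogue for infinitely many constraints, even if the constraints are linear and the objective is quadratic.

**Example 4.4.** Fix any policy, and let $X=Y=\ell^2$. Write $\lambda=(\xi,a,\mu_1,\mu_2,\dots)$, put $\eta_j=2^{-j}$, and take the order interval
$$B=\{\lambda:\ 0\le\xi\le1,\ \ 0\le a\le1,\ \ 0\le\mu_j\le2\eta_j\ \text{for all }j\}.$$
Define the affine functions
$$\ell_j(a)=\begin{cases}\eta_j(1+a),&j\text{ even},\\ \eta_j(2-a),&j\text{ odd},\end{cases}\qquad r_j(\lambda)=\mu_j+2-\xi-\ell_j(a).$$
Starting from $m_1=1$, put $t_j=\eta_j^{-4}m_j^{-2}$, choose a $(4^j,t_j)$-admissible number $\Gamma_j$, and then choose $m_{j+1}>0$ with $m_{j+1}^2\le\min\{m_j^2/2,\ \eta_j^2/\Gamma_j\}$. Since $\sum_jm_j^2<\infty$, there are a compact operator $A$ and a vector $c\in\ell^2$ such that $A^*\lambda+c=(m_jr_j(\lambda))_{j\ge1}$. Consider
$$\min\ \tfrac12\|y\|^2+\langle c,y\rangle\quad\text{s.t.}\quad Ay\le0 .$$
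The dual objective is $f(\lambda)=\frac12\sum_jm_j^2r_j(\lambda)^2$ for $\lambda\ge0$. It vanishes exactly on the segment
$$S=\{(2,a,\ell_1(a),\ell_2(a),\dots):\ 0\le a\le2\}.$$
Each point of $S$ is a multiplier for the solution $y^*=0$, and $S\cap B=\emptyset$.

We show that the coordinate $a$ of $\lambda^k$ oscillates, whatever the starting point. Let $\bar a_j=1$ for even $j$ and $\bar a_j=0$ for odd $j$, so that $\ell_j(\bar a_j)=2\eta_j$. Define $z^j$ by
$$\xi=2-2\eta_j,\qquad a=\bar a_j,\qquad\mu_i=\ell_i(\bar a_j)-2\eta_j\ \ (i\le j),\qquad\mu_i=0\ \ (i>j).$$
Since $\eta_i\le\ell_i\le2\eta_i$ on $[0,1]$, these points are nonnegative and bounded, and $d_B(z^j)=1-2\eta_j$. Moreover, $r_i(z^j)=0$ for $i\le j$ and $|r_i(z^j)|\le1$ for $i>j$. Hence $\Gamma_jf(z^j)\le\eta_j^2$.

Average (3), with $z=z^j$, over the $4^j$ consecutive indices provided by (8). For at least one of these indices $k$, we obtain
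$$\eta_j^{-4}\,r_j(\lambda^{k+1})^2+\rho_k^2\le(1-2\eta_j)^2+\mathcal O(\eta_j^2)\qquad(j\to\infty).$$
At $\lambda^{k+1}$, we therefore have $r_j=\mathcal O(\eta_j^2)$ and $\xi-1\le\rho_k\le1-2\eta_j+\mathcal O(\eta_j^2)$. As $\mu_j\ge0$, this gives
$$\ell_j(a)=\mu_j+2-\xi-r_j\ge2\eta_j-\mathcal O(\eta_j^2).$$
Thus $a\ge1-\mathcal O(\eta_j)$ for even $j$, and $a\le\mathcal O(\eta_j)$ for odd $j$. The indices $k$ tend to infinity with $j$, so $(\lambda^k)$ does not converge weakly. ◊

## 5 Final Remarks

We have determined which fixed projection safeguards preserve the convergence of the proximal-point method, and hence of the augmented Lagrangian multipliers, on all convex problems with a solution or a KKT point, respectively. For finitely many constraints, we have also found the exact smoothness threshold above which the shape of the safeguard is irrelevant. The analysis assumes exact subproblem solutions and parameters of type (P1) or (P2). When $B$ meets $S$, we claim only weak convergence, in line with the behavior of the classical method [11].

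The results suggest a simple change to implementations. If componentwise truncation is replaced by the rescaling $u^k=M\lambda^k/\max\{M,\|\lambda^k\|\}$ with $M>0$, the estimates stay bounded and membership in $K^\circ$ is preserved. The multipliers then converge weakly on every problem (15) with a KKT point. If all Lagrange multipliers have norm greater than $M$, the sequence converges strongly to the one of minimal norm.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.*, 18(4):1286–1309, 2007.

[2] H. Attouch, M.-O. Czarnecki, and J. Peypouquet. Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. *SIAM J. Optim.*, 21(4):1251–1274, 2011.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

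[4] H. H. Bauschke, P. L. Combettes, and S. Reich. The asymptotic behavior of the composition of two resolvents. *Nonlinear Anal.*, 60(2):283–301, 2005.

[5] E. G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[6] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization.* SIAM, Philadelphia, 2014.

[7] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[8] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389, 2025.

[9] C. A. De Bernardi and E. Miglierina. A variational approach to the alternating projections method. arXiv:1907.13402, 2019.

[10] A. De Marchi, T. Hoheisel, and P. Mehlitz. Augmented Lagrangian methods for fully convex composite optimization. arXiv:2511.07117, 2025.

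[11] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29(2):403–419, 1991.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Research Nat. Bur. Standards*, 49:263–265, 1952.

[13] C. Kanzow and D. Steck. A generalized proximal-point method for convex optimization problems in Hilbert spaces. Preprint SPP1962-002, DFG Priority Programme 1962, 2016.

[14] C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. *SIAM J. Control Optim.*, 56(3):1716–1738, 2018.

[15] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1(2):97–116, 1976.

[16] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14(5):877–898, 1976.
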